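# Leverage Clipping: Robust Training and Matrix Rigidity Beyond Random Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

When outliers may have arbitrary responses and arbitrary leverage, the standard distribution-free way to train a linear model is to subsample until no outlier is drawn. With a fraction $t/d$ of outliers in dimension $d$, this takes $e^{\Theta(t)}$ trials. We show that the exponent can be reduced to nearly its square root. For $t\le d^{1/6}$ and any standard convex loss, we obtain a predictor whose clipped risk is within a factor $d/t$ of the best linear model, in time $\exp(O(\sqrt{t\log t\log d}))$ times a polynomial. The same argument proves Lovett's conjecture on sparse low-rank real matrices, up to a logarithmic factor in the exponent, for rank $r$ and density below $r^{-10/11}/2$. Consequently, explicit real matrices, including Hadamard matrices, have rigidity $(N^2/r)\log^{2-o(1)}N$ for $\log^{22}N\le r\le N^{1/3}$. This surpasses the classical bound $(N^2/r)\log(N/r)$.

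## 1 Introduction

Yu, Yang, Xu, White and Schuurmans [23] proposed making a convex loss robust by clipping it, and gave a convex relaxation of the resulting training problem. They aimed to tolerate outliers without limiting their leverage or their responses. Their analysis shows that a relaxed objective stays bounded under certain conditions, and they left stronger approximation guarantees open. A sequel [22] developed the relaxation further. The underlying question is how well the clipped risk can be approximated, in a given time, when nothing is assumed about the distribution of the data.

For *bounded* data and predictors, convex surrogates give ratios that grow with the bound [4], and kernel methods cannot efficiently do much better [6]. Without a bound, the classical answer is subsampling [9, 16, 18], which gives ratio $d/t$ in time $e^{O(t)}$ times a polynomial. Leverage can be normalized [8, 10], and this has led to algorithms for Massart noise [7] and for noiseless functions of halfspaces [1]. Subexponential agnostic learners have also been found for the Boolean cube [24]. For adversarial outliers in $\mathbb R^d$, however, normalization alone handles only a fraction $O(1/d)$.

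The same exponent appears in complexity theory. The *rigidity* of an $N\times N$ matrix at rank $r$ is the number of entries that must change for its rank to fall to $r$ [21]. Subsampling until a submatrix contains no changed entry gives explicit matrices of rigidity $\Omega((N^2/r)\log(N/r))$ [11, 20]. To our knowledge, this has remained the best bound for deterministic polynomial-time constructions. Stronger bounds use weaker notions of explicitness, as in [13]. For Hadamard matrices the standard bound is $\Omega(N^2/r)$ [15]. Lovett [17] conjectured that a real matrix of rank $r$ and density $t/r$ has an all-zero submatrix of relative size $e^{-O(\sqrt t)}$, and noted that this would square the logarithm. Versions of the conjecture are known when the magnitudes of the entries are controlled [14]. As in robust training, the difficulty is arbitrary magnitude.

In this paper we obtain a square-root exponent, up to logarithms, for both problems. The proof is a dichotomy, similar in spirit to the set disjointness protocol of [3]. Either a few guesses make the outliers harmless in every direction, or a cheap random reweighting removes many of them at once. The main new tool is a way of clipping *leverage* that stays under control when points are deleted.

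The scope of these results should be kept in mind. The learned predictor is nonlinear. The training method improves on subsampling once $t\gg\log d\log\log d$, so it does not improve the polynomial-time ratio. The rigidity bounds hold over the reals and remain far from those needed for circuit lower bounds, which the Walsh–Hadamard matrices are known not to meet [2].

## 2 Background

Given a nonnegative convex loss $\ell(y,\cdot)$, the *clipped loss* of [23] is $\ell_c=\min(1,\ell)$. For a distribution over $(\mathbf x,y)$ define

$$R(h)=\mathbb E\,\ell_c(y,h(\mathbf x)),\qquad R^*=\inf_{\boldsymbol\theta\in\mathbb R^d}\mathbb E\,\ell_c(y,\mathbf x^\top\boldsymbol\theta).$$

Throughout, $t$ exceeds a sufficiently large absolute constant, and $C$ denotes a large absolute constant. Running time counts arithmetic operations and comparisons. A function of $\mathbf x$ is *simple* if it is computed with $\mathrm{poly}(d)$ such operations from $\mathrm{poly}(d)$ real parameters.

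**Weighted data:** Let $\mathbf x_1,\dots,\mathbf x_n$ be scaled into the unit ball, and let $\mu$ be a positive probability distribution on the indices. It is convenient to use the *masses* $m_i=d\mu_i$. Given weights $\rho\in[0,1]^n$ and a regularizer $\gamma\in(0,1)$, put

$$M_\rho=\gamma I+\sum_i m_i\rho_i\mathbf x_i\mathbf x_i^\top,\qquad \mathbf u_i=\sqrt{\rho_i}\,M_\rho^{-1/2}\mathbf x_i. \tag{1}$$

Note that $\sum_i m_i\mathbf u_i\mathbf u_i^\top\preceq I$. Call $(\mu,\rho)$ *admissible* if $\|\mathbf u_i\|\le 11$ for all $i$ and $\mu\{i:\rho_i=1\}\ge 1/3$. Say that it *suppresses* a set $O$ of indices if

$$m(O)\le t\qquad\text{and}\qquad \sum_{i\in O}m_i\mathbf u_i\mathbf u_i^\top\preceq \tfrac1{100}I. \tag{2}$$

Our goal is to suppress the outliers without knowing where they are.

Set $\tau=10^{-6}/t$. Whenever a distribution is fixed, we split its points into identical copies so that $m_i\le\tau/400$. This does not change the distribution of $\mathbf x$.

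## 3 Leverage Clipping

We begin with a regularized form of the reweighting of Cohen et al. [5].

**Proposition 1** *One can compute weights $\alpha_i\in(0,1]$, given by a simple function of $\mathbf x_i$, such that $\mu\{\alpha_i<1\}\le 1/2$ and the vectors $\mathbf z_i=\sqrt{\alpha_i}M_\alpha^{-1/2}\mathbf x_i$ satisfy $\|\mathbf z_i\|^2\le4$.*

(All proofs are given in the supplement.) Identify sets with their indicators. For $a,a'\in[0,1]^n$ define

$$\Pi_a=\sum_i a_im_i\mathbf z_i\mathbf z_i^\top,\qquad \Gamma(a,a')=\mathrm{tr}(\Pi_a\Pi_{a'})=\sum_{i,j}a_ia'_jm_im_j(\mathbf z_i^\top\mathbf z_j)^2. \tag{3}$$

The *affinity* $\Gamma$ is bilinear and monotone. Write $\Pi=\Pi_{\mathbf 1}=I-\gamma M_\alpha^{-1}$.

Now suppose a set $D$ is deleted. Some directions become nearly empty, so points with minute components in those directions acquire large leverage. Deleting these points as well can start a cascade. We instead apply further weights $\omega\in[0,1]^n$ and track the *excess leverage*

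$$e_i=\omega_i\mathbf z_i^\top(S^{-1}-I)\mathbf z_i,\qquad S=I-\sum_i m_i(1-\omega_i)\mathbf z_i\mathbf z_i^\top. \tag{4}$$

**Lemma 1** *For any $D$ there are a set $P$ and weights $\omega$, equal to $0$ on $D$ and to $1$ outside $D\cup P$, such that*

$$m(P)\le \frac{96\,m(D)}{\tau}\qquad\text{and}\qquad e_i\le 2\tau+25\,\mathbf z_i^\top\Pi_P\mathbf z_i\quad\text{for all } i. \tag{5}$$

*They can be computed in time $\mathrm{poly}(n,d,t,\log(1/\gamma),1/\min_i m_i)$. Outside $D$, $\omega_i$ is a simple function of $\mathbf x_i$.*

Thus a point can gain appreciable leverage only if it already had affinity with the small set $P$. Neither bound in (5) depends on the conditioning of the data.

We call $\rho_i=\alpha_i\omega_i$ the *clipped weights for $D$*. Since $S=M_\alpha^{-1/2}M_\rho M_\alpha^{-1/2}$,

$$\mathbf u_i^\top\mathbf u_j=\sqrt{\omega_i\omega_j}\;\mathbf z_i^\top S^{-1}\mathbf z_j. \tag{6}$$

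Hence $\|\mathbf u_i\|^2\le 4+e_i\le106$, and $(\mu,\rho)$ is admissible whenever $\mu(D\cup P)\le1/6$.

## 4 A Reweighting Procedure

The procedure has two operations, and neither looks at the responses.

**Deletion:** Given the clipped weights for $D$, draw $j\sim\mu$ and add to $D$ the neighborhood

$$N(j)=\{i:\ |\mathbf u_i^\top\mathbf u_j|\ge 1/(200t)\}.$$

This set is disjoint from the previous $D$. It has mass $O(t^2)$, because $\sum_i m_i(\mathbf u_i^\top\mathbf u_j)^2\le121$.

**Lemma 2** *Let $c_1=10^{-7}$. If $m(O)\le t$ and the clipped weights do not suppress $O$, then with probability $\Omega(1/(td))$ over $j\sim\mu$,*

$$\Gamma(O\cap N(j),\ O\cup P)\ge c_1. \tag{7}$$

The affinity in (7) is measured in the original vectors $\mathbf z_i$, so it accumulates over successive deletions. The second operation turns accumulated affinity into progress.

**Tilting:** Let $t\le G\le d/t$, and let $\pi\in[0,1]^n$ satisfy $\sum_i\mu_i\pi_i\le1/t$. (Only Section 6 needs $\pi\ne0$.) Draw $s=\lfloor d/G\rfloor$ independent indices $j_1,\dots,j_s$ from $\mu$, and set

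$$\hat S=\frac ds\sum_{l=1}^s(1-\pi_{j_l})\mathbf z_{j_l}\mathbf z_{j_l}^\top,\qquad r_i=\min\Big(5tG,\ 1+\tfrac18\mathbf z_i^\top(\hat S-\Pi)\mathbf z_i\Big),\qquad \mu_i'\propto\mu_ir_i. \tag{8}$$

**Lemma 3** *Always $\mu/3\le\mu'\le10tG\mu$. Suppose that $m(O)\le t$, and that some set $A$ with $m(A)\le G$ satisfies $\Gamma(O,\max(A,\pi))\ge\kappa\ge64$. Then $m'(O)\le m(O)-\kappa/16$ with probability at least $1/(6t)$, where $m'=d\mu'$.*

**Combining the two:** If $k$ well-chosen deletions fail to suppress $O$, then one tilt can remove outlier mass $\Omega(k)$. So $O(t/k)$ tilts followed by at most $k$ deletions suffice. Balancing their costs gives the following.

**Theorem 1** *Let $d\ge Ct^5$. For some $\Lambda=d^{O(1)}\exp(O(\sqrt{t\log t\log d}))$, a randomized procedure outputs an admissible pair $(\mu',\rho)$ with $\mu'\le\Lambda\mu$ that suppresses any fixed $O$ with $\mu(O)\le t/d$ with probability at least $1/\Lambda$. It runs in time $\mathrm{poly}(n,\Lambda,\log(1/\gamma),1/\min_i\mu_i)$. Both $\mu_i'/\mu_i$ and $\rho_i$ are simple functions of $\mathbf x_i$.*

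## 5 Bounding the Clipped Risk

Once the outliers are suppressed, they cannot hide the signal in the labels.

**Lemma 4** *Let $d\ge12t$, and let $(\mu,\rho)$ be admissible and suppress $O$. Suppose labels $y_i=\pm1$ satisfy $y_i\mathbf x_i^\top\boldsymbol\theta\ge\sqrt\gamma\|\boldsymbol\theta\|>0$ for all $i\notin O$. Then for some odd $l=O(\sqrt t)$,*

$$\Big\|\sum_i\mu_iy_i(\mathbf u_i/11)^{\otimes l}\Big\|\ge 2^{-O(\sqrt t)}/d.$$

This gives a weak classifier. Boosting and a binary search over predictions then extend it to clipped losses.

**Precision:** Fix an accuracy $\epsilon$ with $1/\epsilon$ an integer. Say that a problem has *precision $b$* if three conditions hold:

- The features are integers of magnitude at most $2^b$.
- Each $\ell_c(y,\cdot)$ is $2^b$-Lipschitz.
- For $1\le j\le1/\epsilon$, the intervals $\{\hat y:\ell_c(y,\hat y)\le j\epsilon\}$ are efficiently computable, and their finite endpoints have magnitude at most $2^b$.

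For the squared, absolute, hinge, logistic and exponential losses, these conditions only limit the number of digits in the data.

**Theorem 2** *Let $t\le d^{1/6}$. For every problem of precision $b$, there is a learner whose time and sample size are*

$$\mathrm{poly}(d,b,1/\epsilon)\cdot\exp\big(O(\sqrt{t\log t\log d})\big)$$

*and which, under any distribution, returns with probability at least $9/10$ a predictor $h$ satisfying*

$$R(h)\le (d/t)R^*+O(\epsilon).$$

For the hinge loss, $R^*$ is the least misclassification rate of a homogeneous halfspace, and $R(h)$ bounds the error of $\mathrm{sign}(h)$. Theorem 2 therefore includes agnostic learning of halfspaces with no margin assumption.

## 6 Consequences for Low-Rank Matrices

The factor $\log d$ in Theorem 1 is the cost of guessing an index. If a distribution over the possible outlier sets is given, many indices can be guessed at once and this factor disappears.

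**Theorem 3** *Let $d\ge t^{11}$. Let $\nu$ be a distribution on finitely many sets $O_w$, each with $\mu(O_w)\le t/d$. For some $\Lambda=\exp(O(\sqrt t\log t))$, independent of $\gamma$, there is an admissible pair $(\mu',\rho)$ with $\mu/\Lambda\le\mu'\le\Lambda\mu$ that suppresses $O_w$ with $\nu$-probability at least $1/\Lambda$.*

A matrix of low rank is a family of linear models on common inputs, one for each column. Taking $O_w$ to be the support of column $w$ gives Lovett's conjecture in the sparse range, up to the factor $\log t$.

**Corollary 1** *Let $t\le r^{1/11}$. Every real $N\times N$ matrix of rank at most $r$ with at most $tN^2/(2r)$ nonzero entries has an all-zero submatrix with at least $N\exp(-O(\sqrt t\log t))$ rows and columns.*

Part (a) below follows by Lovett's reduction [17]. Part (b) uses Lemma 4.

**Corollary 2** *Let $r\ge\log^{22}N$.*

*(a) If $r\le N/C$, the matrix $V_{ij}=\sum_{l=0}^r(ij)^l$, for $1\le i,j\le N$, has real rigidity at rank $r$ of*

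$$\Omega\left(\frac{N^2}{r}\cdot\frac{\log^2(N/r)}{(\log\log(N/r))^2}\right).$$

*(b) If $r\le N^{1/3}$, every real matrix of rank at most $r$ differs in sign from every $N\times N$ Hadamard matrix in*

$$\Omega\left(\frac{N^2}{r}\cdot\frac{\log^2N}{(\log\log N)^2}\right)$$

*entries, where zeros count as disagreements.*

## 7 Conclusion

We have shown that outliers of arbitrary magnitude can be handled at far less cost than drawing a clean subsample. Leverage clipping reduces the exponent from $t$ to nearly $\sqrt t$, both for clipped loss training and for finding zero submatrices. Several questions remain. An efficient version of Theorem 3 that needs no prior over outlier sets would give ratio $d/\log^{2-o(1)}d$ in polynomial time. It would also be valuable to reach $t$ proportional to $d$, and to remove the last logarithm from Corollary 1.

# Supplementary Material

## Proof Details

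### Proof of Proposition 1

Start from $\alpha=\mathbf 1$. While some leverage $\lambda_i=\alpha_i\mathbf x_i^\top M_\alpha^{-1}\mathbf x_i$ exceeds $4$, halve $\alpha_i$. Since $\lambda_i\le\alpha_i/\gamma$, each weight is halved $O(\log(1/\gamma))$ times.

The matrix $M_\alpha$ only decreases, so every index with $\alpha_i<1$ keeps $\lambda_i>2$. As $\sum_i m_i\lambda_i\le d$, these indices have probability at most $1/2$.

Finally, with $M$ the terminal matrix, replace $\alpha_i$ by $\min(1,4/\mathbf x_i^\top M^{-1}\mathbf x_i)$. This raises the weights, and hence $M_\alpha$, so both conclusions persist. ∎

### Proof of Lemma 1

For $i\notin D$ write $\omega_i=e^{-a_i}$ with $a_i\ge0$, and let $P=\{i:a_i>0\}$. We first show that, for any such weights,

$$\sum_{i\in P}m_ie_i\le 12\,\Gamma(P,P)+48\,m(D). \tag{9}$$

Put $T=\Pi_{P\cup D}$ and $S_P=\sum_{i\in P}m_i\omega_i\mathbf z_i\mathbf z_i^\top$. Then $0\preceq I-S\preceq T$, $S_P\preceq T$ and $S_P\preceq S$. Let $E$ project onto the eigenvectors of $S$ with eigenvalue below $1/2$, so that $S^{-1}-I\preceq2(I-S)+ES^{-1}$. Therefore

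$$\sum_{i\in P}m_ie_i=\mathrm{tr}\big((S^{-1}-I)S_P\big)\le2\,\mathrm{tr}\,T^2+\mathrm{tr}\,E\le6\,\mathrm{tr}\,T^2,$$

where we used $\mathrm{tr}\,E\le4\,\mathrm{tr}(I-S)^2\le 4\,\mathrm{tr}\,T^2$. Now (9) follows from $\mathrm{tr}\,T^2\le2\,\mathrm{tr}\,\Pi_P^2+2\,\mathrm{tr}\,\Pi_D^2$ and $\mathrm{tr}\,\Pi_D^2\le\mathrm{tr}\,\Pi_D\le4m(D)$.

Next consider the potential

$$\Psi(a)=\log\det S-\mathrm{tr}\,S+\tau\sum_{i\notin D}m_ia_i+12\sum_{i,j\notin D}m_im_j(\mathbf z_i^\top\mathbf z_j)^2\min(a_i,a_j).$$

The first two terms together have derivative $-m_ie_i$ in $a_i$. Let $\delta=\ln(25/24)$. Starting from $a=0$, make either of the following moves for as long as one applies. Both keep every $a_i$ a nonnegative multiple of $\delta$.

*Move 1.* If $e_i>2\tau+25q$, where $q=\mathbf z_i^\top\Pi_P\mathbf z_i$, raise $a_i$ by $\delta$. During the move $S$ decreases, so $e_i$ stays above $1.92\tau+24q$. The quantity $\min(a_i,a_j)$ increases only for $j\in P$ or $j=i$. Hence the last term of $\Psi$ grows at rate at most $24m_iq+192m_i^2\le m_i(24q+\tau/2)$. It follows that $\Psi$ falls by at least $\delta\tau m_i/4$.

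*Move 2.* If $\tau m(P)>96m(D)$, lower every positive $a_i$ by $\delta$. Inequality (9) holds throughout the move, so $\Psi$ changes at rate

$$\sum_{i\in P}m_ie_i-\tau m(P)-12\Gamma(P,P)\le48m(D)-\tau m(P)\le-\tau m(P)/2.$$

Since $S\succeq\gamma M_\alpha^{-1}\succeq\frac{\gamma}{1+d}I$, we have $\Psi\ge-d\log\frac{1+d}{\gamma}-d$. Also $\Psi(0)\le0$. The process therefore stops within the stated time, and then (5) holds.

To make the weights simple, keep $P$ and replace each $\omega_i$ outside $D$ by

$$\min\left(1,\ \frac{2\tau+25\mathbf z_i^\top\Pi_P\mathbf z_i}{\mathbf z_i^\top(S^{-1}-I)\mathbf z_i}\right),$$

using the terminal $S$. This raises the weights, and hence $S$, so (5) persists. ∎

### Proof of Lemma 2

For $i\in O$ let $h_i=\sum_{j\in O}m_j(\mathbf u_i^\top\mathbf u_j)^2\le121$. Split $S^{-1}=I+(S^{-1}-I)$ in (6). Using $\sum_jm_j\omega_j\mathbf z_j\mathbf z_j^\top\preceq S$ and $(S^{-1}-I)S(S^{-1}-I)\preceq S^{-1}-I$, we obtain

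$$h_i\le2\mathbf z_i^\top\Pi_O\mathbf z_i+2e_i\le4\tau+52\,\mathbf z_i^\top\Pi_{O\cup P}\mathbf z_i. \tag{10}$$

Since $O$ is not suppressed, $\sum_{j\in O}m_j\mathbf u_j\mathbf u_j^\top$ has a unit eigenvector $\mathbf v$ with eigenvalue $\lambda>1/100$. Put $\phi_j=\mathbf v^\top\mathbf u_j/\sqrt\lambda$. Then

$$\sum_{j\in O}m_j\phi_j^2=1,\qquad\phi_j^2\le12100,\qquad\lambda\phi_i=\sum_{j\in O}m_j(\mathbf u_i^\top\mathbf u_j)\phi_j.$$

The terms with $j\notin N(i)$ contribute at most $\sqrt t/(200t)$ in absolute value for each $i$. Their norm in $L_2(m|_O)$ is thus at most $1/200$, so the remaining terms have norm at least $1/200$. By Cauchy–Schwarz and the symmetry of the neighborhoods,

$$\frac1{200^2}\le\sum_{i\in O}m_ih_i\sum_{j\in O\cap N(i)}m_j\phi_j^2=\sum_{j\in O}m_j\phi_j^2Q_j,\qquad\text{where } Q_j=\sum_{i\in O\cap N(j)}m_ih_i.$$

As $Q_j\le121t$ and $\phi_j^2\le12100$, the indices with $Q_j\ge1/80000$ have mass $\Omega(1/t)$. For each of them, (10) gives $52\,\Gamma(O\cap N(j),O\cup P)\ge1/80000-4\tau t$, which implies (7). ∎

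### Proof of Lemma 3

Let $\tilde r_i$ denote the weight in (8) before truncation, and let $Z=\sum_i\mu_ir_i$. We have $r_i\ge1/2$ and $Z\le1+\mathrm{tr}\,\hat S/(8d)\le3/2$. This proves the first claim.

With probability at least $(1-G/d)^{d/G}\ge1/4$, no sampled index lies in $A$. Condition on this event, and write $a=\max(A,\pi)$. Then $\mathbb E\hat S=(\Pi-\Pi_a)/(1-\mu(A))$, so

$$0\le\mathbb E\tilde r_i-\big(1-\tfrac18\mathbf z_i^\top\Pi_a\mathbf z_i\big)\le G/d.$$

Since $tG\le d$ and $\mathrm{tr}\,\Pi_a\le8d/t$, this gives

$$\mathbb E\sum_{i\in O}m_ir_i\le m(O)-\kappa/8+1,\qquad\mathbb E\sum_i\mu_i\tilde r_i\ge1-1/t.$$

To control the truncation, note that $\sum_i\mu_i(\mathbf z_i^\top\hat S\mathbf z_i)^2\le4\,\mathrm{tr}\,\hat S^2/d$. By independence,

$$\mathbb E\,\mathrm{tr}\,\hat S^2\le\mathrm{tr}(\mathbb E\hat S)^2+16d^2/s\le4d+32dG.$$

Hence $\mathbb E\sum_i\mu_i\tilde r_i^2\le5G$. Truncating at $5tG$ therefore loses at most $1/t$, and $\mathbb EZ\ge1-2/t$.

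Let $t'=m(O)-\kappa/16$, which is nonnegative because $\kappa\le4m(O)$. The variable $X=t'Z-\sum_{i\in O}m_ir_i$ satisfies $\mathbb EX\ge\kappa/16-3\ge1$ and $X\le3t/2$. So $X>0$ with conditional probability at least $2/(3t)$, and in that case $m'(O)<t'$. ∎

### Proof of Theorem 1

Let $k=\lceil64/c_1+\sqrt{t\log t/\log d}\rceil=O(\sqrt t)$. Over $k$ deletions, $D$ has mass $O(kt^2)$, and each set $P$ has mass $O(kt^3)$. Choose $G=O(t^4)$ to exceed $t$ plus the total mass of all these sets. The hypothesis $d\ge Ct^5$ ensures that $G\le d/t$.

The procedure makes up to $16t/(c_1k)$ tilts with $\pi=0$, reapplying Proposition 1 after each. Starting from $D=\emptyset$, it then makes up to $k$ deletions and outputs the clipped weights. Before each step, a fair coin decides whether to end the current phase. The output is admissible and simple. Lemma 3 bounds its density above and below, and the lower bound controls the running time in Lemma 1.

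Fix $O$. Call the current distribution *exposed* if some set $A$ with $m(A)\le G$ has $\Gamma(O,A)\ge c_1k$. While it is exposed, with probability $\Omega(1/t)$ the procedure tilts and lowers $m(O)$ by at least $c_1k/16$. This can happen at most $16t/(c_1k)$ times. So with probability $t^{-O(t/k)}$ the tilting ends at an unexposed distribution with $m(O)\le t$.

While $O$ is not suppressed, with probability $\Omega(1/(td))$ the procedure makes a deletion satisfying (7). The deleted neighborhoods are disjoint. After $k$ such deletions, the union $A$ of $O$ and the successive sets $P$ would satisfy $\Gamma(O,A)\ge c_1k$. This is impossible for an unexposed distribution, so $O$ is suppressed earlier. The procedure then stops with probability $1/2$.

The success probability is at least $\exp(-O((t/k)\log t+k\log d))$, as required. ∎

### Proof of Lemma 4

Let $\mathbf v$ be the unit vector in the direction $M_\rho^{1/2}\boldsymbol\theta$, and put $f_i=y_i\mathbf v^\top\mathbf u_i$. Then $|f_i|\le11$, and $f_i\ge0$ outside $O$.

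The indices outside $O$ with $\rho_i=1$ have mass at least $d/3-t\ge1$. Hence $\boldsymbol\theta^\top M_\rho\boldsymbol\theta\ge2\gamma\|\boldsymbol\theta\|^2$, and so $\sum_i m_if_i^2\ge1/2$. By (2) and Cauchy–Schwarz,

$$\sum_{i\in O}m_if_i^2\le1/100,\qquad\sum_{i\in O}m_i|f_i|\le\sqrt t/10.$$

Jackson's theorem approximates a 1-Lipschitz function on $[-11,11]$ within $O(1/K)$ by a polynomial of degree $K$. It gives an even polynomial $q$ of degree $O(\sqrt t)$ within $1/(2\sqrt t)$ of $\sqrt{f^2+1/t}$. Thus $|f|/2\le q(f)\le\frac32(|f|+1/\sqrt t)$, and

$$\sum_i m_if_i\,q(f_i)\ge\tfrac12\big(\tfrac12-\tfrac1{100}\big)-\tfrac32\big(\tfrac1{100}+\tfrac1{10}\big)=0.08.$$

A polynomial of degree $K$ that is $O(1)$ on $[-1,1]$ has coefficients of total magnitude $2^{O(K)}$, as its Chebyshev expansion shows. Apply this to the odd polynomial $fq(f)$ in the variable $f/11$. For some odd $l$ we get $|\sum_i m_i(f_i/11)^l|\ge2^{-O(\sqrt t)}$. This sum is $d$ times the inner product of the stated tensor with the unit tensor $\mathbf v^{\otimes l}$. ∎

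### Proof of Theorem 2

**Intervals.** For each example, draw $j$ uniformly from $\{1,\dots,1/\epsilon\}$. Let $I$ be the interval $\{\hat y:\ell_c(y,\hat y)\le j\epsilon\}$, rounded outward to the grid of spacing $\epsilon2^{-b}$. For every $\hat y$,

$$\Pr_j[\hat y\notin I]\le\ell_c(y,\hat y)\le\Pr_j[\hat y\notin I]+2\epsilon. \tag{11}$$

Draw $n$ pairs $(\mathbf x_i,I_i)$. Fix $\boldsymbol\theta$ with clipped risk at most $R^*+\epsilon/d$, and let $O=\{i:\mathbf x_i^\top\boldsymbol\theta\notin I_i\}$. The constraints for $i\notin O$ form a feasible linear program. They therefore have a solution whose coordinates have $\mathrm{poly}(d,b,\log(1/\epsilon))$ bits.

**Binary search.** The predictor selects a grid point in $[-2^b,2^b]$ through $L=O(b+\log(1/\epsilon))$ binary decisions. At each level, example $i$ has a threshold $c_i$, halfway between adjacent grid points, that bisects its current range. If $I_i$ is nonempty, label the example $+1$ when $I_i$ lies above $c_i$ and $-1$ when it lies below. Otherwise leave it unlabeled. An example with nonempty $I_i$ whose labeled decisions are all correct ends inside $I_i$.

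Outside $O$, the labels are linearly separable in the features $(\mathbf x_i,c_i)$. After scaling into the unit ball, the margin is at least $\sqrt\gamma$ for a known $\gamma$ with $\log(1/\gamma)=\mathrm{poly}(d,b,\log(1/\epsilon))$.

**Weak learning.** Let $\mu$ be a distribution on the labeled examples with $\mu(O)\le2t/d$. Apply Theorem 1 in dimension $d+1$ with parameter $4t$. When it succeeds, squaring the conclusion of Lemma 4 shows that some $j$ and $l$ satisfy

$$\Big|\sum_i\mu_i'y_i(\mathbf u_i^\top\mathbf u_j/121)^l\Big|\ge2^{-O(\sqrt t)}/d^2.$$

So $g_i=\pm\frac{\mu_i'}{\Lambda\mu_i}(\mathbf u_i^\top\mathbf u_j/121)^l\in[-1,1]$ has correlation at least $2\beta$ with the labels, where $\beta=\Lambda^{-O(1)}$. We find such a $g$ by repeating the procedure and enumerating $j$ and $l$. Approximating the square root in $\mathbf u_i$ by bisection makes $g$ simple, at a negligible loss.

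If $\mu(O)\le t/d$, we may first discard all examples with $\mu_i<\beta/(4n)$. This leaves correlation at least $\beta$ and makes the running time polynomial in $n$, $\Lambda$ and $\log(1/\gamma)$.

**Boosting.** We use smooth boosting (cf. [19]), with budgets that prevent the outliers from being charged again at every level. Each example starts with budget $s_i=1$.

At each level, start from $H=0$ and decrease the potential $\sum_is_i\psi(y_iH_i)$ over the labeled examples, where

$$-\psi'(v)=\min(1,\max(0,1-v)),\qquad\psi(1)=0.$$

Put $a_i=-s_i\psi'(y_iH_i)$ for labeled examples, and $a_i=0$ otherwise. While $\sum_i a_i\ge\epsilon n/L$ and the weak learner attains correlation $\beta$ for $\mu\propto a$, add $(\beta\epsilon/L)g$ to $H$. Since $\psi'$ is 1-Lipschitz, each step lowers the potential by at least $n(\beta\epsilon/L)^2/2$. So there are at most $(L/\beta\epsilon)^2$ steps.

With high probability, every stop occurs because $\sum_i a_i<\epsilon n/L$ or $\mu(O)>t/d$. In either case,

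$$\sum_ia_i\le\frac{\epsilon n}L+\frac dt\sum_{i\in O}a_i. \tag{12}$$

Use $\mathrm{sign}(H)$ as this level's decision, and replace $s_i$ by $s_i-a_i$. A misclassified example loses all its remaining budget.

Examples with empty $I_i$ belong to $O$ and spend no budget. Summing (12) over the levels therefore shows that at most $(d/t)|O|+\epsilon n$ predictions miss their intervals.

**Generalization.** The predictor uses $T=\mathrm{poly}(d,b,\Lambda,1/\epsilon)$ real parameters and operations, independently of $n$. By Goldberg and Jerrum [12], a class with $T$ real parameters, whose membership is decided by $O(T)$ arithmetic operations and comparisons, has VC dimension $O(T^2)$. So $n=\mathrm{poly}(T,d,1/\epsilon)$ gives uniform convergence within $\epsilon$, as well as $|O|/n\le R^*+2\epsilon/d$. The theorem follows from (11). ∎

### Proof of Theorem 3

Let $k=\lceil100\sqrt t/c_1\rceil$. We show that one of the following holds.

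- **(A)** Some admissible $(\mu,\rho)$ suppresses $O_w$ with $\nu$-probability $t^{-O(k)}$.
- **(B)** Some tilt with $G=t^{10}$ lowers $m(O_w)$ by at least $\sqrt t$ with $\nu$-probability $t^{-O(1)}$.

In case (B), apply the tilt, condition $\nu$ on the improved sets, and repeat. This can occur at most $\sqrt t$ times, so the theorem follows.

**Hiding each guess in a batch.** Draw $w\sim\nu$, put $s=\lfloor d/t^6\rfloor$, and start from $D=\emptyset$. Run $k$ rounds, writing $\sigma$ for the history of batches so far. In each round, compute the clipped weights for $D$ and proceed as follows.

1. If $O_w$ is suppressed, let $v_w=\mu$. Otherwise let $v_w$ be $\mu$ conditioned on the indices satisfying (7) for $O_w$. By Lemma 2, $v_w\le Ctd\,\mu$.
2. Draw a batch of $s$ independent indices from $\bar v=\mathbb E[v_w\mid\sigma]$. Replace a uniformly random one by a draw from $v_w$.
3. Add the neighborhoods of all $s$ indices to $D$.

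Given $\sigma$ alone, the resulting batch is still i.i.d. from $\bar v$. Let $B$ be the union of the sets $P$ over the rounds. We always have $m(B\cup D)=O(k^2st^3)\le d/t$, so all the clipped weights are admissible.

**If suppression is likely.** Suppose that, with probability at least $1/2$, $O_w$ is suppressed in some round. Each batch $\xi_1,\dots,\xi_s$ multiplies the posterior probability of $w$ by

$$L=\frac1s\sum_{l=1}^s\frac{v_w(\xi_l)}{\bar v(\xi_l)},\qquad\text{where}\qquad\mathbb E[L\mid\sigma]\le1+\frac1s\sum_i\frac{\mathbb E[v_w(i)^2\mid\sigma]}{\bar v(i)}\le1+\frac{Ctd}s=t^{O(1)}.$$

Apply Markov's inequality to the sum of $\log(1+L)$ over the rounds. With probability at least $3/4$, the posterior of $w$ never exceeds $t^{O(k)}\nu(w)$.

Hence, for some round and some history, the $w$ that are suppressed and satisfy this bound have posterior probability at least $1/(4k)$. Their $\nu$-probability is at least $t^{-O(k)}$, which is (A).

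**If suppression is unlikely.** When $O_w$ is never suppressed, the $k$ planted indices have disjoint neighborhoods satisfying (7). Thus $\Gamma(O_w,O_w\cup B)\ge c_1k$ with probability at least $1/2$. Define $\pi_w(i)=\Pr[i\in B\mid w]$ and $\pi=\mathbb E_w\pi_w$. Then $\sum_i\mu_i\pi(i)\le1/t$, and

$$\mathbb E_w\big[\Gamma(O_w,O_w)+\Gamma(O_w,\pi_w)\big]\ge50\sqrt t. \tag{13}$$

We claim that $w$ has little influence on $B$, in the sense that

$$\mathbb E_w\big(\pi_w(i)-\pi(i)\big)^2\le k/s\qquad\text{for every } i. \tag{14}$$

To see this, write $\mathbf 1[i\in B]-\pi(i)=g_1+\dots+g_k$ as a sum of martingale differences with respect to the batches. Given the history $\sigma$ before round $j$, $g_j$ is a mean-zero function of $s$ independent variables. Its projections $\mathbb E[g_j\mid\xi_l,\sigma]$ are orthogonal. So the function $\chi(\xi)=\frac1s\sum_l\mathbb E[g_j\mid\xi_l=\xi,\sigma]$ satisfies $\mathbb E_{\bar v}\chi^2\le\mathbb E[g_j^2\mid\sigma]/s$.

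Moreover, $\mathbb E[g_j\mid w,\sigma]=\mathbb E_{v_w}\chi$. Jensen's inequality now gives $\mathbb E_w(\mathbb E[g_j\mid w])^2\le\mathbb Eg_j^2/s$. Since $\sum_j\mathbb Eg_j^2\le1$, Cauchy–Schwarz yields (14).

Now let

$$A_w=O_w\cup\{i:\pi_w(i)>\pi(i)+1/t\},\qquad\Gamma_w=\Gamma(O_w,\max(A_w,\pi)).$$

By (14), $\mathbb E\,m(A_w)\le t+dt^2k/s=O(t^{8.5})$. Hence $m(A_w)>t^{10}$ with probability at most $1/(2t)$.

We also have $\pi_w\le\max(A_w,\pi)+1/t$ and $\Gamma_w\le\Gamma(O_w,\mathbf 1)\le4t$. So (13) gives $\mathbb E\,\Gamma_w\ge25\sqrt t-2$, and therefore $\Gamma_w\ge16\sqrt t$ with probability at least $1/t$.

Thus Lemma 3 applies, with the same $\pi$ and with $\kappa=16\sqrt t$, to a set of $w$ of probability at least $1/(2t)$. Some outcome of the tilt succeeds for a set of probability at least $1/(12t^2)$, which is (B). ∎

### Proof of Corollary 1

Write the matrix as $F_{iw}=\mathbf x_i^\top\boldsymbol\theta_w$, with $d=r$ and $\|\mathbf x_i\|\le1$. Let $\mu$ be uniform on the rows, and let $O_w$ be the support of column $w$. At least half the columns have $\mu(O_w)\le t/d$. Apply Theorem 3 with $\nu$ uniform on these.

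If $O_w$ is suppressed, then testing (2) in the direction $M_\rho^{1/2}\boldsymbol\theta_w$ gives

$$\sum_im_i'\rho_iF_{iw}^2\le\gamma\|\boldsymbol\theta_w\|^2/99.$$

Each row has mass at least $d/(N\Lambda)$, regardless of $\gamma$. For sufficiently small $\gamma$, it follows that $F_{iw}=0$ whenever $\rho_i=1$. There are at least $N/(3\Lambda)$ such rows and at least $N/(2\Lambda)$ suppressed columns. ∎

### Proof of Corollary 2

**(a)** The matrix $V$ has rank $r+1$. Every $(r+1)\times(r+1)$ submatrix is a product of two nonsingular Vandermonde matrices.

Suppose $F$ has rank at most $r$ and differs from $V$ in at most $tN^2/(4r+2)$ entries, where $t=c\log^2(N/r)/(\log\log(N/r))^2$. The difference $V-F$ has rank at most $2r+1$. For a small constant $c$ and large $N/r$, Corollary 1 gives it an all-zero submatrix of order $r+1$. There $F$ equals $V$, so $F$ has rank at least $r+1$, a contradiction.

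**(b)** Let $H$ be a Hadamard matrix, and let $t=c\log^2N/(\log\log N)^2$. Suppose $F_{iw}=\mathbf x_i^\top\boldsymbol\theta_w$, with $d=r$ and $\|\mathbf x_i\|\le1$, disagrees with $H$ in at most $tN^2/(2r)$ signs. Let $O_w$ be the set of disagreements in column $w$. Choose $\gamma$ below the squared normalized margins of all agreeing entries.

By Theorem 3 and Lemma 4, at least $N/(2\Lambda)$ columns $w$ satisfy

$$\Big\|\sum_i\mu_i'H_{iw}(\mathbf u_i/11)^{\otimes l}\Big\|^2\ge2^{-O(\sqrt t)}/r^2$$

for some $l=O(\sqrt t)$. The rows of $H$ are orthogonal. So for each $l$, the sum of the left side over all columns is at most $N\sum_i(\mu_i')^2\le\Lambda$.

Hence $N\le r^2\exp(O(\sqrt t\log t))$. This contradicts $r\le N^{1/3}$ when $c$ is small. ∎
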